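# A Short Proof of the Class Radius Bound for Deep Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Manoj (2018) bounded the *class radius* of a generative model in terms of the collision entropy of its classes, using the Gaussian isoperimetric inequality and a series of estimates on Gaussian quantiles. We give a self-contained proof of about a page that uses neither. It consists of one integration by parts on the real line and one telescoping sum. The same argument removes a logarithmic factor and the balance assumption, and the resulting order is optimal.

## 1 Introduction

A deep generative model turns a Gaussian latent vector into an image. Labeling the images divides the latent space into classes, and the average distance from a latent vector to a class other than its own is the class radius. The main theorem of Manoj (2018), which builds on Fawzi et al. (2018), says that this distance is small whenever two independent samples rarely share a label.

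That proof draws on nine lemmas. Two of them, the Gaussian isoperimetric inequality and a two-sided Gaussian tail estimate, are quoted without proof. The others integrate the isoperimetric bound, estimate the inverse Gaussian distribution function, and verify that an iterated-logarithm expression is concave. Trimming these calculations would still leave the real work inside the isoperimetric inequality.

We show that **the theorem follows from elementary calculus, with no isoperimetry and no tail estimates**. The key is to work with the *square* of the distance. The distance to the complement of a class of probability $q$ is 1-Lipschitz and vanishes off that class. Treating one coordinate at a time, we show that any such function has second moment at most $2q/\log(1/q)$. Summing over the classes proves the theorem. The analytic ideas come from the theory of logarithmic Sobolev inequalities, but we prove everything we need from that theory. We assume only textbook real analysis, including the almost-everywhere differentiability of Lipschitz functions.

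Section 2 fixes terminology, Section 3 states the results, and Section 4 discusses earlier work. Appendix A gives optional background, and Appendix B contains the proofs.

## 2 Notation and Terms

We use the definitions of Manoj (2018). Logarithms are natural, and distances are Euclidean.

**Definition 2.1 (Class).** Given a deterministic generator $g:\mathbb{R}^d\to\mathcal{I}$ and a classifier $c:\mathcal{I}\to[K]$ on the image space $\mathcal I$, the $i$th *class* is
$$K_i := \{z\in\mathbb{R}^d : c(g(z))=i\}.$$

**Definition 2.2 (Class Radius).** For $z\in K_i$, put
$$r(z):=\operatorname{dist}\Big(z,\bigcup_{j\ne i}K_j\Big).$$
The *class radius* is $\mathbb{E}[r(z)]$, where $z$ is a standard Gaussian vector in $\mathbb{R}^d$.

**Example 2.1.** Let $d=K$, and label $z$ by the index of its largest coordinate, taking the smallest such index in a tie. Each class has probability $1/K$. If $M$ and $M'$ are the largest and second largest coordinates, then $r(z)=(M-M')/\sqrt2$.

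## 3 Theory: Small Classes Are Thin

**Notation and Problem Setting.** Write $\nu$ for the standard Gaussian measure on $\mathbb{R}^d$. Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function on $\mathbb R$. Let $p_i:=\nu(K_i)$. The collision entropy and min-entropy of $p$ are
$$H_2:=\log\frac1{\|p\|_2^2},\qquad H_\infty:=\log\frac1{\|p\|_\infty}.$$

**Assumptions.** As in Manoj (2018), the classes are measurable and cover $\mathbb{R}^d$. We assume $0<p_i<1$ for every $i$.

The second assertion below is Theorem 3.1 of Manoj (2018), with the same hypotheses and constants.

**Theorem 3.1.** *We have*
$$\mathbb{E}[r(z)^2]\le\frac{2}{H_\infty}\le\frac4{H_2}.$$
*In particular, if $p_i\le1/5$ for all $i$, then*
$$\mathbb{E}[r(z)]\le\frac{\log\left(4\pi\log\left(1/\|p\|_2^2\right)\right)}{\sqrt{2\log\left(1/\|p\|_2^2\right)}}.$$

*Proof.* See Theorem B.1. □

The bounds that Manoj derives from this theorem improve accordingly.

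**Corollary 3.2.** *The class radius is at most $2/\sqrt{H_\alpha}$ for every Rényi entropy $H_\alpha$ of order $\alpha\ge2$. It is at most $\sqrt{2/\log K}$ for equiprobable classes, and it tends to $0$ whenever $\|p\|_\infty\to0$.*

*Proof.* Combine Theorem 3.1 with $\mathbb{E}[r]^2\le\mathbb{E}[r^2]$. The first claim uses $H_\alpha\le H_2$, and the other two use the bound in terms of $H_\infty$. □

Only the constant can be improved further. This fact is not needed for Theorem 3.1.

**Theorem 3.3.** *For $K\ge5$, the classes of Example 2.1 satisfy $\mathbb{E}[r(z)]\ge 1/(3\sqrt{H_2})$.*

*Proof.* See Theorem B.2. □

### 3.1 An Explicit Test of Diversity

Manoj proposes using the class radius as a one-sided test of diversity. Our bound can be inverted in closed form: the collision probability satisfies
$$\|p\|_2^2\ge\exp\left(-4/\mathbb{E}[r(z)^2]\right),$$
and some single class has probability at least $\exp(-2/\mathbb{E}[r(z)^2])$.

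### 3.2 A Consequence for Adversarial Robustness

The function $r$ is the latent-space robustness of Fawzi et al. (2018). For $K\ge5$ equiprobable classes, they bound its mean by $\log(4\pi\log K)/\sqrt{2\log K}$. Corollary 3.2 replaces the numerator by $2$.

## 4 Conclusion

The class radius bound follows from a second-moment estimate for Lipschitz functions that vanish off a small set. That estimate reduces to one integration by parts, and it yields the optimal order $1/\sqrt{H_2}$.

**Future Work.** For $K\ge5$ equiprobable classes in unrestricted dimension, our results place the supremum of $\mathbb{E}[r(z)]\sqrt{\log K}$ between $1/3$ and $\sqrt2$. We have not optimized either constant.

**Related Work.** The closest works are Manoj (2018), whose theorem we reprove, and Fawzi et al. (2018), who proved its equiprobable case. Both rely on the isoperimetric inequality of Borell (1975) and Sudakov & Tsirelson (1978). Tanielian et al. (2020) use that inequality to bound the mass near the boundary of a partition in terms of its heaviest cell. Issenhuth et al. (2023) study the optimality of simplicial partitions such as Example 2.1. We know of no earlier proof of the class radius bound that avoids isoperimetry.

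Our two lemmas are known in substance. Lemma B.1 is a dual form of the one-dimensional logarithmic Sobolev inequality of Gross (1975). Its proof is the transport argument of Cordero-Erausquin (2002), specialized to the line, where the map is explicit and was used by Talagrand (1996). The telescoping sum in Lemma B.2 is the usual device for tensorizing entropy (see Ledoux (2001)). That lemma is a Faber–Krahn-type bound, and such bounds are known consequences of logarithmic Sobolev inequalities; see Goel et al. (2006, Section 4.2) for Markov chains. Applying these inequalities to functions of a distance is also established practice, a recent instance being Yu (2026).

Our contribution is to reduce the class radius bound to this second-moment estimate and to arrange the ingredients into a short, complete proof.

## A Transport on the Line: A Brief Orientation

This appendix is only motivation. A positive probability density on $\mathbb{R}$ is carried to the Gaussian density by the increasing map that matches quantiles. Writing this map as $x\mapsto x-v(x)$ expresses the density through the displacement $v$. In Lemma B.1, the displacement disappears when we complete a square, so we never need to estimate it. This is why no bounds on $\Phi^{-1}$ appear. Lemma B.2 applies this idea, coordinate by coordinate, to a slightly perturbed version of the Gaussian measure conditioned on a class.

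## B Proofs

The entire proof of the main theorem consists of Lemma B.1, Lemma B.2 and Theorem B.1.

### B.1 Lemmas

**Lemma B.1.** *Let $w:\mathbb{R}\to\mathbb{R}$ be measurable and bounded between two positive constants, and put $m:=\int w\varphi\,dx$. Every compactly supported Lipschitz function $u:\mathbb{R}\to\mathbb{R}$ satisfies*
$$\int u^2\log\Big(\frac wm\Big)\,\varphi\,dx\le2\int (u')^2\,\varphi\,dx.$$

*Proof.* The calculation is given in Section B.3. □

**Lemma B.2.** *Let $0<q<1$, and let $f:\mathbb{R}^d\to[0,\infty)$ be 1-Lipschitz with $\nu(f>0)\le q$. Then*
$$\mathbb{E}[f^2]\le\frac{2q}{\log(1/q)}.$$

*Proof.* We may assume that $f$ has compact support, since the functions $\min\{f(z),(R-\|z\|)_+\}$ satisfy the same hypotheses and increase to $f$ as $R\to\infty$.

Let $A:=\{f>0\}$ and fix $\varepsilon>0$. Start from $w_d:=\varepsilon+\mathbb{1}_A$ and average out one coordinate at a time:
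$$w_{k-1}(z_1,\dots,z_{k-1}):=\int w_k(z_1,\dots,z_{k-1},x)\,\varphi(x)\,dx,\qquad k=d,\dots,1.$$
Each $w_k$ takes values in $[\varepsilon,1+\varepsilon]$. Also $w_0\le q+\varepsilon$, and $w_d\ge1$ wherever $f\neq0$. Hence, pointwise,
$$f^2\log\frac1{q+\varepsilon}\le f^2\log\frac{w_d}{w_0}=\sum_{k=1}^d f^2\log\frac{w_k}{w_{k-1}}.$$
For the $k$th term, fix all coordinates except $z_k$ and apply Lemma B.1 with $u=f$, $w=w_k$ and $m=w_{k-1}$. Averaging over the fixed coordinates and summing over $k$ gives
$$\mathbb{E}[f^2]\log\frac1{q+\varepsilon}\le2\sum_{k=1}^d\mathbb{E}\big[(\partial_kf)^2\big]=2\,\mathbb{E}\big[\|\nabla f\|^2\big].$$
Wherever $f$ is differentiable, its gradient has norm at most $1$, and the gradient is zero off $A$ because $f$ attains its minimum there. The right side is therefore at most $2q$. Let $\varepsilon\to0$. □

### B.2 Theorems

**Theorem B.1 (Restatement of Theorem 3.1).** *We have $\mathbb{E}[r^2]\le2/H_\infty\le4/H_2$. If $p_i\le1/5$ for all $i$, then $\mathbb{E}[r]\le\log(4\pi H_2)/\sqrt{2H_2}$.*

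*Proof.* The function $f_i(z):=\operatorname{dist}(z,\mathbb{R}^d\setminus K_i)$ is 1-Lipschitz, equals $r$ on $K_i$, and vanishes elsewhere. By Lemma B.2 and the inequality $\|p\|_\infty\le\|p\|_2$,
$$\mathbb{E}[r^2]=\sum_{i=1}^K\mathbb{E}[f_i^2]\le\sum_{i=1}^K\frac{2p_i}{\log(1/p_i)}\le\frac2{H_\infty}\le\frac4{H_2}.$$
If every $p_i\le1/5$, then $\|p\|_2^2\le1/5$, so $4\pi H_2\ge4\pi\log5>20>e^{2\sqrt2}$. Thus
$$\mathbb{E}[r]\le\sqrt{\mathbb{E}[r^2]}\le\frac{2\sqrt2}{\sqrt{2H_2}}\le\frac{\log(4\pi H_2)}{\sqrt{2H_2}}.\qquad\square$$

**Theorem B.2 (Restatement of Theorem 3.3).** *In Example 2.1 with $K\ge5$, we have $\mathbb{E}[r]\ge1/(3\sqrt{H_2})$.*

*Proof.* Here $H_2=\log K$. Put $a:=\sqrt{2\log K}$, so that $a^2\ge3$. Jensen's inequality gives $e^{a\mathbb{E}[M]}\le\mathbb{E}[e^{aM}]\le Ke^{a^2/2}=e^{a^2}$, and hence $\mathbb{E}[M]\le a$.

The gap $M-M'$ is the length of the set of levels $t$ exceeded by exactly one coordinate. Moreover, $M$ has density $K\Phi^{K-1}\varphi$, and $1-\Phi(t)=\varphi(t)\int_0^\infty e^{-st-s^2/2}\,ds$. Therefore
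$$\mathbb{E}[M-M']=\int K\Phi(t)^{K-1}\big(1-\Phi(t)\big)\,dt=\int_0^\infty e^{-s^2/2}\,\mathbb{E}[e^{-sM}]\,ds.$$
By Jensen's inequality again, $\mathbb{E}[e^{-sM}]\ge e^{-sa}$, so
$$\mathbb{E}[M-M']\ge\int_0^\infty\Big(1-\frac{s^2}2\Big)e^{-sa}\,ds=\frac1a-\frac1{a^3}\ge\frac2{3a}.$$
Dividing by $\sqrt2$ gives the claim. □

### B.3 Proof of the Prior Result

*Proof of Lemma B.1.* Define $v:\mathbb{R}\to\mathbb{R}$ by
$$\Phi\big(x-v(x)\big)=\frac1m\int_{-\infty}^xw(t)\varphi(t)\,dt.$$
The right side is Lipschitz with values in $(0,1)$, so $v$ is finite and locally Lipschitz. Differentiate, divide by $\varphi(x)$, and use $1-s\le e^{-s}$. This gives, almost everywhere,
$$\frac wm=(1-v')\,e^{xv-v^2/2}\le e^{xv-v'-v^2/2}.$$
Since $(xv-v')\varphi=-(v\varphi)'$ and $u$ has compact support, integration by parts yields
$$\int u^2\log\Big(\frac wm\Big)\varphi\,dx\le\int u^2\Big(xv-v'-\frac{v^2}2\Big)\varphi\,dx=\int\Big(2uu'v-\frac{u^2v^2}2\Big)\varphi\,dx.$$
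The last expression in parentheses equals $2(u')^2-\tfrac12(2u'-uv)^2$, which is at most $2(u')^2$. □
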